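# Minimax Estimation of a Survival Function and Its Derivatives under Negative Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X_1,\dots,X_n$ be random variables in $[0,1]$ with a common survival function $\bar F$, and suppose that their joint law is known only to be negatively associated. For integers $s>d\ge1$ we find the exact asymptotic minimax risk for the $d$-th derivative of $\bar F$ in two settings: $L_2$ loss on a local Sobolev ball of order $s$, and uniform loss on a ball with bounded $s$-th derivative. In particular, the minimax mean integrated squared error for a density with $m$ square-integrable derivatives has order $n^{-m/(m+1)}$, against $n^{-2m/(2m+1)}$ for independent data. Apart from boundary cases, we also find the $L_r$ rates for all $d\ge0$ over Besov balls with $s'=s-1/p>\max(1,d)$, under negative association and under pairwise negative quadrant dependence. Under the latter, for $s'>1$, the linear wavelet survival estimator attains the minimax uniform rate $n^{-s'/(1+2s')}$, while the worst-case rate of the empirical survival function is $n^{-1/3}$.

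**Key words:** Negative association. Survival function. Density estimation. Minimax constant. Wavelets. Besov space

## INTRODUCTION

Suppose that lifetimes $X_1,\dots,X_n$ share a survival function $\bar F=1-F$ and a density $f=-\bar F'$, and let $\bar F_n$ be the empirical survival function. Bagai and Prakasa Rao [1] studied $\bar F_n$ for associated sequences, and Doosti and Zarei [2] studied it for negatively associated ones. Doosti [3] introduced a linear wavelet estimator of $\bar F$ and stated the uniform rate $n^{-s'/(1+2s')}$ for independent data. He remarked that the results should extend to negative dependence, and proposed a comparison with older estimators. For independent data this rate shows no advantage, since $\bar F_n$ already converges at the rate $n^{-1/2}$.

Negative dependence is often regarded as harmless, because the classical moment and exponential inequalities survive it. Roussas [4] proved asymptotic normality of kernel density estimators under association with additional covariance conditions. Wnuk, Gnewuch and Hebbinghaus [5] bounded the uniform error of $\bar F_n$ by a multiple of $\sqrt{\log n/n}$ using negative dependence alone. For independent data, Donoho *et al.* [6] found the Besov rates for density estimation, Efromovich and Pinsker [7] the exact $L_2$ constant, and Korostelev and Nussbaum [8] the exact uniform constant. We know of no published lower bounds for these problems under negative dependence beyond those inherited from independent data.

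In this paper we determine what negative dependence permits when no rate of covariance decay is assumed. It bounds the variance of $\bar F_n(x)$ by $F(x)\bar F(x)/n$. Theorem 1 shows that a negatively associated sample can spend almost all of this variance on rapid oscillations that imitate a change in $\bar F$. Estimating a density then becomes as hard as differentiating a function known to accuracy $n^{-1/2}$. The price is a power of $n$, and the exact constants are those of numerical differentiation.

The link between minimax risk and optimal recovery follows Donoho [9], and our priors are of the kinds used in [6–8]. The main new ingredient is the construction in Theorem 1 and the proof that it is negatively associated.

Section 2 fixes the notation. Section 3 gives the construction, the two exact constants, the Besov rates and the comparison proposed in [3]. Section 4 lists what remains open.

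## PRELIMINARY

We use three classes of joint laws [10, 11].

- **NA** (negatively associated): bounded nondecreasing functions of disjoint sets of coordinates have nonpositive covariance.
- **ND** (negatively dependent): $P(X_i>x_i\ \forall i)\le\prod_iP(X_i>x_i)$ for all $x_i$, and likewise for the events $X_i\le x_i$.
- **NQD** (pairwise negatively quadrant dependent): every pair $(X_i,X_j)$, $i\ne j$, is ND.

We have NA $\subset$ ND $\subset$ NQD. Under NQD,
$$\operatorname{Var}\bar F_n(x)\le F(x)\bar F(x)/n. \tag{2.1}$$
Under ND, Hoeffding's proof applies to every nondecreasing $h$ with values in $[0,1]$ and gives
$$P\Big(\Big|n^{-1}\sum_i h(X_i)-Eh(X_1)\Big|>z\Big)\le2e^{-2nz^2}. \tag{2.2}$$
Integration, and a grid of $n$ quantiles, then give for continuous laws on $[0,1]$
$$E\|\bar F_n-\bar F\|_k\le C_kn^{-1/2}\quad(k<\infty),\qquad E\|\bar F_n-\bar F\|_\infty\le C\sqrt{\log n/n}. \tag{2.3}$$

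Let $\phi,\psi$ be a compactly supported orthonormal scaling function and wavelet of regularity greater than $s+1$ [12]. Let $P_j$ be the projection at level $j$, and let $\alpha_{j,l},\delta_{j,l}$ be the scaling and wavelet coefficients. The Besov norm is
$$\|\cdot\|_{B^s_{p,q}}=\|\alpha_{0,\cdot}\|_{\ell_p}+\Big(\sum_{j\ge0}\big(2^{j(s+1/2-1/p)}\|\delta_{j,\cdot}\|_{\ell_p}\big)^q\Big)^{1/q}.$$
The estimator of [3] is
$$P_j\bar F_n=\sum_l\hat\alpha_{j,l}\phi_{j,l},\qquad \hat\alpha_{j,l}=\frac1n\sum_{i=1}^n\int_{-\infty}^{X_i}\phi_{j,l}(x)\,dx. \tag{2.4}$$

Fix a survival function $\bar F_0\in C^\infty(\mathbb R)$ whose density $f_0$ is positive on $(0,1)$ and zero elsewhere. Put $V=\int F_0\bar F_0$ and $I_\varepsilon=F_0^{-1}[\varepsilon,1-\varepsilon]$. For $L>0$ we consider the following classes of survival functions of laws on $[0,1]$, with derivatives taken on $\mathbb R$:
$$\mathcal W_n=\{\bar F:\|(\bar F-\bar F_0)^{(s)}\|_2\le L,\ \|\bar F-\bar F_0\|_\infty\le1/\log n\},$$
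$$\mathcal H=\{\bar F:\|(\bar F-\bar F_0)^{(s)}\|_\infty\le L\},\qquad \mathcal B=\{\bar F:\|\bar F-\bar F_0\|_{B^s_{p,q}}\le L\}.$$
A supremum such as $\sup_{\mathcal H,\mathrm{NA}}$ runs over all NA laws of $(X_1,\dots,X_n)$ with a common marginal in $\mathcal H$. Infima run over all estimators $\hat F_d$ of $\bar F^{(d)}$, and losses are computed on $[0,1]$. We write $[z]_T$ for $z$ truncated to $[-T,T]$.

Finally, we use Gaussian interpolation, as in Pitt [13]. Let $G,\tilde G$ be jointly Gaussian with fixed marginal laws and cross-covariance matrix $\rho\kappa$. For bounded Lipschitz $\Phi,\tilde\Phi$,
$$\frac d{d\rho}E[\Phi(G)\tilde\Phi(\tilde G)]=\sum_{i,j}\kappa_{ij}E[\partial_i\Phi(G)\,\partial_j\tilde\Phi(\tilde G)]. \tag{2.5}$$

## MAIN RESULTS

**Theorem 1:** For each $\varepsilon\in(0,1/2)$ there are $\eta>0$, $C$ and $n_0$ with the following property. Let $n\ge n_0$ and $T\ge1$, and let $g_1,\dots,g_K$ be Lipschitz functions on $[0,1]$ such that

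(a) $g_k$ vanishes outside $[x_k,y_k]\subset[\varepsilon,1-\varepsilon]$, and at most two of the $g_k$ are nonzero at any point;

(b) $\displaystyle\sum_k\frac{g_k(x)^2}{x_k(1-y_k)}\le1-\varepsilon$ for all $x$;

(c) $\|g_k'\|_\infty\le\eta\sqrt n/T$.

Then for every $\theta\in[-T,T]^K$ there is an exchangeable NA law $P_\theta$ on $[0,1]^n$ with marginal survival function
$$1-x+n^{-1/2}\sum_k\theta_kg_k(x).$$
Moreover, a Markov kernel not depending on $\theta$ maps $N(\theta,I_K)$ to a law within total variation distance $CKe^{-T^2/4}$ of $P_\theta$.

**Proof:** We perturb a stratified sample by common Gaussian noise. Stratification creates negative covariance and the noise can create positive covariance. We remove the two sources of dependence simultaneously and compare their effects. Throughout, $C$ depends only on $\varepsilon$.

*Step 1: Construction.* Choose $w\in(0,1/2)$ and an integer $Q\ge4/\varepsilon$ such that
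$$(1-\varepsilon)(1+w)(1-w)^{-2}\big(1-2/(Q\varepsilon)\big)^{-2}\le1-3\varepsilon/4. \tag{3.1}$$
Split the *labels* $1,\dots,n$ into $Q$ consecutive groups, called *types*, of sizes $n_c\in[n/(2Q),2n/Q]$. Let $c(u)$ be the type of label $u$. Split $[0,1]$ into consecutive intervals $J_c$ with lengths $n_c/n$ and midpoints $z_c$. Let $S_c$ be the survival function of the density
$$(1-w)1_{J_c}(x)/|J_c|+w\{1+(2z_c-1)(x-1/2)\}.$$
These densities lie in $[w/2,2Q]$, and their average with weights $n_c/n$ is 1.

Put $D_{uv}=S_{c(v)}-S_{c(u)}$ for $u<v$, and $D=S_Q-S_1$. Then $0\le D_{uv}\le D$. On $[\varepsilon,1-\varepsilon]$ we have $D\ge1/2$, and $S_{c'}-S_c\ge w\varepsilon/(4Q)$ for $c<c'$.

Let $G_{kc}=W_k+\sqrt w\,Z_{kc}$, where all $W_k,Z_{kc}$ are independent standard normal. Define
$$S_c^G=S_c+n^{-1/2}\sum_k(\theta_k+[G_{kc}]_T)\,g_k .$$
By (a) and (c), the added term and its derivative are bounded by $4\eta$. For small $\eta$, therefore, $S_c^G$ is a survival function with density in $[w/4,3Q]$, and
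$$(1-C\eta)(S_{c'}-S_c)\le S^G_{c'}-S^G_c\le2(S_{c'}-S_c),\qquad c\le c'. \tag{3.2}$$

Assign the labels to the $n$ coordinates by a uniform random permutation. Given the labels and $G$, draw the coordinates independently, using $S_c^G$ for type $c$. The resulting law $P_\theta$ is exchangeable and has the stated marginal.

Given $Y=\theta+W$, one can run the same construction with coefficients $[Y_k+\sqrt wZ_{kc}]_{2T}$, without knowing $\theta$. The two constructions agree unless some $|G_{kc}|>T$, which has probability at most $2QKe^{-T^2/4}$. It remains to prove that $P_\theta$ is NA.

*Step 2: Test functions.* Let $h,\tilde h$ be bounded nondecreasing functions of complementary sets of $a$ and $b$ coordinates, where $1\le a\le b$. By exchangeability we may assume that both are symmetric.

Identify a set of labels with its multiset of types. For a multiset $\nu$ of $a$ types, let $h[\nu]$ be the expectation of $h$, given $G$, at independent arguments of those types. For a multiset $\nu$ of $a-1$ types, integrate out $a-1$ arguments in this way. A nondecreasing function of one variable remains; let $\mu_\nu$ be its Stieltjes measure on $(0,1)$. Write $\nu_c$ for the multiplicity of $c$, and $\partial_{kc}=\partial/\partial G_{kc}$. Then
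$$h[\nu+c']-h[\nu+c]=\int(S^G_{c'}-S^G_c)\,d\mu_\nu, \tag{3.3}$$
$$\partial_{kc}h[\nu+c]=n^{-1/2}(\nu_c+1)1\{|G_{kc}|<T\}\int g_k\,d\mu_\nu. \tag{3.4}$$
The measure $\mu_\nu$ is a mixture of positive measures against a product of $a-1$ densities. Hence:

(F1) Replacing one type in $\nu$ changes $\mu_\nu$ by a factor between $C^{-1}$ and $C$.

(F2) Changing $G$ changes $\mu_\nu$ by a factor between $e^{-C\eta n}$ and $e^{C\eta n}$.

Define $\tilde h[\cdot]$, $\tilde\mu$ and $\tilde\partial$ in the same way, using a copy $\tilde G$ of $G$ whose cross-covariance with $G$ is $\rho\operatorname{Cov}(G)$.

*Step 3: Decoupling the labels.* Let $\mathcal A_t$ be the stationary chain on $a$-element sets of labels in which each pair of labels is transposed at rate $1/n$. Take it independent of $(G,\tilde G)$, and put
$$H(t,\rho)=E\big(h[\mathcal A_0]\,\tilde h[\mathcal A_t^c]\big).$$
Then $H(0,1)=E(h\tilde h)$ and $H(\infty,0)=Eh\,E\tilde h$. We must show that $H(0,1)\le H(\infty,0)$.

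For $u<v$, the *reduced chain* moves on $(a-1)$-element sets of labels other than $u,v$, with the same rate per pair. Let $\mathcal L,\mathcal L_{uv}$ be the two generators, and put $\nabla\varphi(A)=\varphi(A\cup\{v\})-\varphi(A\cup\{u\})$. Then
$$\nabla\mathcal L\varphi=(\mathcal L_{uv}-1)\nabla\varphi. \tag{3.5}$$
Indeed, the pairs avoiding $u,v$ give $\mathcal L_{uv}\nabla\varphi$, and the pair $\{u,v\}$ gives $-2\nabla\varphi/n$. For each other label $z$, the pairs $\{u,z\}$ and $\{v,z\}$ together give $-\nabla\varphi/n$.

From now on, $\nu$ is the state of the stationary reduced chain at time 0. We let $\tilde\nu$ be the complement, among its $n-2$ labels, of its state at time $t$, and write $E_{uv}$ for the expectation.

Exactly one of $u,v$ lies in $\mathcal A_0$ with probability $2ab/(n(n-1))$. The Dirichlet form of $\mathcal L$, together with (3.3) and (3.5), therefore gives
$$\partial_tH=\frac{e^{-t}ab}{n^2(n-1)}\sum_{u<v}E_{uv}\Big[\int(S^G_{c(v)}-S^G_{c(u)})\,d\mu_\nu\int(S^{\tilde G}_{c(v)}-S^{\tilde G}_{c(u)})\,d\tilde\mu_{\tilde\nu}\Big].$$
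By (3.2), for all $t$ and $\rho$,
$$e^t\partial_tH\ge(1-C\eta)\,\mathcal E\ge0,\qquad \mathcal E=\frac{ab}{n^3}\sum_{u<v}E_{uv}\Big[\int D_{uv}\,d\mu_\nu\int D_{uv}\,d\tilde\mu_{\tilde\nu}\Big]. \tag{3.6}$$

*Step 4: A coupling.* In Steps 4 and 5 assume $t\le t_0=\log(4/\varepsilon)$. Order the labels at random. Start the full chain from the first $a$ labels, and the reduced chain from the first $a-1$ labels other than $u,v$. Drive both chains by the same transpositions, the reduced chain ignoring those that involve $u$ or $v$.

The number $N$ of transpositions ignored up to time $t$ is Poisson with mean at most $2t_0$. It is independent of the reduced chain and of $(G,\tilde G)$. The symmetric difference of the two states has size at most 3 at time 0, and at most $3+2N$ at time $t$.

Put $I=\int D\,d\mu_\nu$ and $\tilde I=\int D\,d\tilde\mu_{\tilde\nu}$. Suppose we replace $\nu,\tilde\nu$ by $\mathcal A_0,\mathcal A_t^c$, each with its smallest label deleted. By (F1), this changes $I\tilde I$ by a factor between $C^{-N-1}$ and $C^{N+1}$, and the law of the new product does not depend on $(u,v)$. Thus the numbers $E_{uv}[I\tilde I]$ are all within a factor $C$ of one another. At least $n^2/(4Q^2)$ pairs have $D_{uv}=D$, so
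$$\frac{ab}nE_{uv}[I\tilde I]\le C\mathcal E\qquad\text{for all }u<v. \tag{3.7}$$

*Step 5: Decoupling the noise.* By (2.5), $\partial_\rho H=\sum_kH_k$, where
$$H_k=\sum_{c,c'}\kappa_{cc'}E\big(\partial_{kc}h[\mathcal A_0]\ \tilde\partial_{kc'}\tilde h[\mathcal A_t^c]\big),\qquad\kappa_{cc'}\in\{1,1+w\}.$$
Fix $k$ and $u<v$, use the coupling of Step 4, and put
$$m_k=\int|g_k|\,d\mu_\nu,\qquad \tilde m_k=\int|g_k|\,d\tilde\mu_{\tilde\nu}.$$
From (3.4) and (F1) we get the crude bound
$$H_k\le C\frac{ab}nE_{uv}[m_k\tilde m_k]. \tag{3.8}$$
We now reduce this constant almost to $1+w$ when $\rho$ is bounded away from 1.

Fix a small $\delta>0$. If $a>\delta n$, let $\Phi_c=\partial_{kc}h[\mathcal A_0]$. If $a\le\delta n$, let $\mathcal A^-$ consist of the first $a-1$ labels, and let
$$\Phi_c=an^{-1/2}\,1\{\text{the }a\text{-th label has type }c\}\,1\{|G_{kc}|<T\}\int g_k\,d\mu_{\mathcal A^-}.$$
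By (3.4), the conditional mean of this variable given $(\mathcal A_0,\mathcal A_t,G,\tilde G)$ is $\partial_{kc}h[\mathcal A_0]$. In both cases, then, $\Phi_c$ may serve as the first factor in $H_k$. Also $\sum_c|\Phi_c|\le Can^{-1/2}m_k$.

Replace the second factor in $H_k$ by $\tilde\partial_{kc'}\tilde h[\tilde\nu+c']$. The difference is $\tilde\partial_{kc'}R$, where $R=\tilde h[\mathcal A_t^c]-\tilde h[\tilde\nu+c']$. By (3.2), (3.3) and (F1), $|R|\le C^{N+1}\tilde I$.

Condition on everything except $\tilde G_{kc'}$. This fixes $\Phi_c$. The remaining coordinate is Gaussian with variance $\sigma^2\ge w(1-\rho)$, the smallest eigenvalue of the covariance of $(G,\tilde G)$. Let $\zeta$ be its standardization. Gaussian integration by parts gives, conditionally,
$$|E\tilde\partial_{kc'}R|=\sigma^{-1}|E\zeta R|\le\sigma^{-1}C^{N+1}E(|\zeta|\tilde I)\le\sigma^{-1}C^{N+1}\big(1+\sqrt{2C\eta n}\big)E\tilde I .$$
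For the last inequality, split at $|\zeta|=\sqrt{2C\eta n}$ and use $\sup\tilde I\le e^{C\eta n}E\tilde I$, which follows from (F2). Put $\omega=\{(\eta+1/n)/(1-\rho)\}^{1/2}$. The replacement changes $H_k$ by at most $C\omega aE_{uv}[m_k\tilde I]$. By (3.4), the new factors satisfy
$$\sum_{c'}|\tilde\partial_{kc'}\tilde h[\tilde\nu+c']|\le(b+Q)n^{-1/2}\tilde m_k .$$

If $a>\delta n$, replace $\Phi_c$ by $\partial_{kc}h[\nu+c]$ in the same way. This costs at most $C\omega bE_{uv}[I\tilde m_k]$, and the absolute values of the new factors sum to at most $(a+Q)n^{-1/2}m_k$.

If $a\le\delta n$, condition on the reduced chain and $(G,\tilde G)$. Then $\mathcal A^-=\nu$ with probability at least $1-2\delta$. So the conditional mean of $\sum_c|\Phi_c|$ is at most $(1+C\delta)an^{-1/2}m_k$.

Since $b\ge n/2$, in both cases we obtain
$$H_k\le\frac{ab}nE_{uv}\Big[(1+w)\Big(1+C\delta+\frac C{\delta n}\Big)m_k\tilde m_k+\frac{C\omega}\delta\,(m_k\tilde I+I\tilde m_k)\Big]. \tag{3.9}$$

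Let $\mathcal P_k$ be the set of pairs $(u,v)$ with $J_{c(u)}\subset[0,x_k]$ and $J_{c(v)}\subset[y_k,1]$. Then
$$|\mathcal P_k|\ge n^2\big(1-2/(Q\varepsilon)\big)^2x_k(1-y_k),$$
and $D_{uv}\ge1-w$ on $[x_k,y_k]$ for these pairs. By (b) and the Cauchy–Schwarz inequality, every pair $u<v$ satisfies
$$\sum_{k:\,(u,v)\in\mathcal P_k}\frac{|g_k(x)g_k(y)|}{x_k(1-y_k)}\le\frac{1-\varepsilon}{(1-w)^2}D_{uv}(x)D_{uv}(y).$$
Average (3.8) and (3.9) over $\mathcal P_k$ and sum over $k$. For the main terms use the last display and (3.1). For the error terms use $\sum_k|g_k|\le2D$ and (3.7). With $C_1=C_1(\varepsilon)$, this gives
$$\partial_\rho H\le C_1\mathcal E,\qquad \partial_\rho H\le\Big\{1-\frac{3\varepsilon}4+C\delta+\frac C{\delta n}+\frac{C\omega}\delta\Big\}\mathcal E. \tag{3.10}$$

*Step 6: Conclusion.* Take $C_1\ge1$ and $\rho_0=\varepsilon/(8C_1)$. Let $\lambda(\rho)=1-\varepsilon/2$ for $\rho\le1-\rho_0$, and $\lambda(\rho)=2C_1$ otherwise. Choose $\delta$ small, then $\eta$ small and $n_0$ large. By (3.6) and (3.10),
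$$\partial_\rho H\le\lambda(\rho)\,e^t\partial_tH\qquad(t\le t_0).$$
Define $t(\rho)$ by $e^{-t(\rho)}=1-\int_\rho^1\lambda$. Since $\int_0^1\lambda\le1-\varepsilon/4$, we have $t(\rho)\le t_0$. Also $t'=-\lambda e^t$, so $H(t(\rho),\rho)$ is nonincreasing in $\rho$. Using (3.6) once more,
$$H(0,1)\le H(t(0),0)\le H(\infty,0).\qquad\blacksquare$$

Applying $F_0^{-1}$ to every coordinate preserves NA. So Theorem 1 also yields the marginals
$$\bar F_\theta=\bar F_0+n^{-1/2}\sum_k\theta_kg_k,$$
provided that the supports lie in $I_\varepsilon$ and the denominator in (b) is replaced by $F_0(x_k)\bar F_0(y_k)$. Below we always have $T=\log n$, $K\le n$ and $\|g_k'\|_\infty=O(n^{1/2-c})$ for some $c>0$. Then (c) holds for large $n$, and the total variation error tends to zero. Up to this error, every estimator is a randomized function of $Y\sim N(\theta,I_K)$.

**Theorem 2:** Let $s>d\ge1$ be integers and let $\alpha=d/s$. For each of the three dependence classes $\mathcal D=$ NA, ND, NQD,
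$$\inf_{\hat F_d}\ \sup_{\mathcal W_n,\mathcal D}E\|\hat F_d-\bar F^{(d)}\|_2^2=(1+o(1))\,\alpha^\alpha(1-\alpha)^{1-\alpha}L^{2\alpha}\Big(\frac Vn\Big)^{1-\alpha}.$$

**Proof:** First we prove the upper bound under NQD. We use a bounded approximation to differentiation, as studied by Subbotin and Taikov [14]. Apply the Fourier multiplier $(iz)^d\min\{1,(\omega/|z|)^d\}$ to $\bar F_n-\bar F_0$, and add $\bar F_0^{(d)}$.

By (2.1), the variance term is at most $\omega^{2d}(V+o(1))/n$. The squared bias is at most
$$L^2\omega^{2d-2s}\sup_{z\ge1}(z^{d-s}-z^{-s})^2=L^2\alpha^2(1-\alpha)^{2/\alpha-2}\omega^{2d-2s}.$$
The upper bound now follows from
$$\min_{\omega>0}(A\omega^{2d}+B\omega^{2d-2s})=\frac{A^{1-\alpha}B^\alpha}{\alpha^\alpha(1-\alpha)^{1-\alpha}}.$$

Next we prove the lower bound under NA. Put $\tau=(1-\alpha)/\alpha$ and define $\lambda$ by $\lambda^{2s}=nL^2/(\tau V)$. Take $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\int\chi^2\ge1-\varepsilon$. Split $I_\varepsilon$ into $\lfloor\log n\rfloor$ intervals of equal length $\ell$. To each interval $[u,v]$ attach the two functions
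$$\sigma\chi\Big(\frac{x-u}\ell\Big)\cos\lambda x,\qquad\sigma\chi\Big(\frac{x-u}\ell\Big)\sin\lambda x,\qquad\sigma^2=(1-\varepsilon)F_0(u)\bar F_0(v).$$
Call these functions $g_k$, and give each the weight $e_k=\frac12\sigma^2\ell\int\chi^2$. Theorem 1 applies, since $\lambda=O(n^{1/4})$.

We have $\max e_k\to0$ and $\sum e_k\to V_\varepsilon<V$, where $V_\varepsilon\to V$ as $\varepsilon\to0$. Since $\lambda\ell\to\infty$, uniformly in the coefficients $c_k$,
$$\Big\|\sum_kc_kg_k^{(j)}\Big\|_2^2=(1+o(1))\lambda^{2j}\sum_ke_kc_k^2,\qquad j=d,s. \tag{3.11}$$

Give $\theta$ the prior $N(0,\tau I_K)$. By (3.11) and the law of large numbers, with probability tending to one, $\theta\in[-T,T]^K$ and $\bar F_\theta\in\mathcal W_n$.

Given $Y$, the vector $\theta$ is Gaussian with covariance $(1-\alpha)I_K$. By Anderson's inequality [15] and the law of large numbers, uniformly over randomized estimators $\hat\theta(Y)$,
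$$P\Big(\sum_ke_k(\hat\theta_k-\theta_k)^2\ge(1-\varepsilon)(1-\alpha)V_\varepsilon\Big)\to1.$$
An estimator $\hat F_d$ yields such a $\hat\theta$ by projecting $\sqrt n(\hat F_d-\bar F_0^{(d)})$ onto the span of the $g_k^{(d)}$. By Theorem 1 and (3.11), its maximal risk is at least
$$(1-o(1))(1-\varepsilon)(1-\alpha)V_\varepsilon\lambda^{2d}/n.$$
Substitute $\lambda$ and let $\varepsilon\to0$. $\blacksquare$

For $d=1$ and $s=m+1$, this is the rate $n^{-m/(m+1)}$ stated in the abstract.

For the next theorem, recall Kolmogorov's sharp inequality on $\mathbb R$ [16]:
$$\|g^{(d)}\|_\infty\le C_{s,d}\|g\|_\infty^{1-d/s}\|g^{(s)}\|_\infty^{d/s}. \tag{3.12}$$
Here $C_{s,d}=\mathcal K_{s-d}/\mathcal K_s^{1-d/s}$, where $\mathcal K_m=\frac4\pi\sum_{l\ge0}\{(-1)^l/(2l+1)\}^{m+1}$.

**Theorem 3:** Let $s>d\ge1$ be integers and let $\alpha=d/s$. For $\mathcal D=$ NA or ND,
$$\inf_{\hat F_d}\ \sup_{\mathcal H,\mathcal D}E\|\hat F_d-\bar F^{(d)}\|_\infty=(1+o(1))\,C_{s,d}L^\alpha\Big(\frac{\log n}{4sn}\Big)^{(1-\alpha)/2}.$$

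**Proof:** Split $[0,1]$ into $N=\lceil n^{1/(2s)}\rceil$ equal cells, and let $|\Delta|_*$ be the largest absolute cell average of $\Delta$. Suppose that $\Delta$ vanishes off $[0,1]$ and $\|\Delta^{(s)}\|_\infty\le L$. We have $\|\Delta\|_\infty\le|\Delta|_*+\|\Delta'\|_\infty/N$, so (3.12) and Young's inequality give
$$\|\Delta\|_\infty\le(1+\varepsilon)|\Delta|_*+C_\varepsilon n^{-1/2}. \tag{3.13}$$
Let $Z=|\bar F_n-\bar F|_*$ and $a=(1+\varepsilon)\sqrt{\log n/(4sn)}$. By (2.2), $P(Z>a)\to0$ and $EZ^2=O(a^2)$.

Let $\mathcal C$ be the set of $S\in\mathcal H$ with
$$|\bar F_n-S|_*\le\max\Big\{a,\ \min_{S_1\in\mathcal H}|\bar F_n-S_1|_*\Big\}.$$
Estimate $\bar F^{(d)}(x)$ by the midpoint of the range of $S^{(d)}(x)$ over $\mathcal C$.

If $Z\le a$, then $\bar F\in\mathcal C$. Applying (3.13) and (3.12) to half-differences of members of $\mathcal C$ bounds the error by $C_{s,d}L^\alpha\{(1+\varepsilon+o(1))a\}^{1-\alpha}$. If $Z>a$, every $S\in\mathcal C$ has $|S-\bar F|_*\le2Z$, so the error is at most $CZ^{1-\alpha}$. This event contributes $o(a^{1-\alpha})$ to the risk. Letting $\varepsilon\to0$ gives the upper bound.

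For the lower bound, mollify an extremal function of (3.12), cut it off slowly and rescale. This gives $g\in C_c^\infty(0,1)$ with
$$\|g\|_\infty=1,\qquad\|g^{(d)}\|_\infty\ge(1-\varepsilon)C_{s,d}\|g^{(s)}\|_\infty^\alpha.$$
Put $\sigma^2=(1-\varepsilon)(1/2-\varepsilon)^2$ and $b=(1-\varepsilon)\sqrt{(\log n)/s}$, and define $\ell$ by $\sigma bn^{-1/2}\ell^{-s}\|g^{(s)}\|_\infty=L$. Let the $g_k$ be $K\asymp1/\ell$ disjoint translates of $\sigma g(\cdot/\ell)$ inside the set $\{|F_0-1/2|\le\varepsilon\}$.

Take $\theta$ uniform on $\{-b,b\}^K$. Theorem 1 applies and $\bar F_\theta\in\mathcal H$. Since $b=(1-\varepsilon+o(1))\sqrt{2\log K}$, the probability of recovering all signs from $Y$ is at most $P(N(0,1)\le b)^K\to0$. With probability tending to one, the error is therefore at least
$$\sigma bn^{-1/2}\ell^{-d}\|g^{(d)}\|_\infty\ge(1-\varepsilon)C_{s,d}L^\alpha(\sigma b/\sqrt n)^{1-\alpha}.$$
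Let $\varepsilon\to0$. $\blacksquare$

We now turn to Besov balls, where the dependence classes separate. The case $d=0$ is the survival function itself.

**Theorem 4:** Let $1\le p,q,r\le\infty$, let $d\ge0$ be an integer, and assume $s'=s-1/p>\max(1,d)$. Put
$$\beta=1-\frac ds,\qquad\beta_k=\frac{s'-d+1/r}{s'+1/k},\qquad R_n(\mathcal D)=\inf_{\hat F_d}\sup_{\mathcal B,\mathcal D}E\|\hat F_d-\bar F^{(d)}\|_r .$$

(i) If $\beta\ne\beta_2$, then $R_n(\mathrm{NQD})\asymp n^{-\min(\beta,\beta_2)/2}$.

(ii) For $\mathcal D=$ NA or ND,
$$R_n(\mathcal D)\asymp\begin{cases}n^{-\beta/2},&d/p<s/r,\\ (\log n/n)^{\beta_\infty/2},&d/p>s/r.\end{cases}$$

**Proof:** We begin with an inequality of Gagliardo–Nirenberg type. Let $\Delta$ vanish off $[0,1]$, with $\|\Delta\|_{B^s_{p,q}}\le2L$. Let $2\le k\le\infty$ and $\beta_k\ne\beta$, and put $\gamma=\min(\beta,\beta_k)$. We claim that
$$\|\Delta^{(d)}\|_r\le C\|\Delta\|_k^\gamma. \tag{3.14}$$
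If $\gamma=1$, then $d=0$ and $r<k$, and this is Hölder's inequality. So let $0<\gamma<1$, and write $z=\|\Delta\|_k$.

At level $j$ there are $O(2^j)$ nonzero numbers $2^{j/2}|\delta_{j,l}|$. The $m$-th largest is at most
$$C\min\{z(2^j/m)^{1/k},\ 2^{-js}(2^j/m)^{1/p}\}.$$
Group them by rank $m\asymp2^{j-i}$, $0\le i\le j$, and write $j=i+u$. The scaling coefficients are bounded like those of level 0. We obtain
$$\|\Delta^{(d)}\|_r\le C\sum_{i,u\ge0}2^{ud+i(d-1/r)}\min\{z2^{i/k},\,2^{-us-is'}\}.$$
With $y=z2^{us+i(s'+1/k)}$, the summand equals
$$z^\gamma\,2^{-us(\beta-\gamma)}\,2^{-i(s'+1/k)(\beta_k-\gamma)}\min(y^{1-\gamma},y^{-\gamma}).$$
One of the two powers of 2 is constant, and the other decays geometrically. The last factor has a uniformly bounded sum over either index. This proves (3.14).

Choose $S\in\mathcal B$ minimizing $\|S-\bar F_n\|_k$ up to $1/n$, and estimate by $S^{(d)}$. Then $\|S-\bar F\|_k\le2\|\bar F_n-\bar F\|_k+1/n$. For (i), apply (3.14) with $k=2$, Jensen's inequality and (2.1). For (ii), note that $\beta_\infty-\beta$ has the sign of $s/r-d/p$. Use (2.3), with a large finite $k$ in the first case and $k=\infty$ in the second. This gives the upper bounds.

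For the lower bounds, let $g_1,\dots,g_K$ be $K\asymp2^j$ functions $c\psi(2^j\cdot-l)$ with disjoint supports in $I_{1/4}$, where $c>0$ is small. The constants in the choices of $2^j$ below are taken so that all marginals lie in $\mathcal B$.

*Many perturbations, NA.* Take $2^j\asymp n^{1/(2s)}$ and $\theta$ uniform on $\{-1,1\}^K$. Decide each sign by the smaller $L_1$ distance on the support of $g_k$. By Theorem 1, each decision is wrong with probability at least $P(N(0,1)>1)-o(1)$. Hence the $L_1$ risk, and so the $L_r$ risk, is at least of order $n^{-1/2}2^{jd}\asymp n^{-\beta/2}$. This bound holds for all three classes.

*One perturbation, NA.* Take $2^j\asymp(n/\log n)^{1/(2s')}$ and $b^2=\frac12\log K$. Compare $\theta=0$ with $b$ times a uniformly chosen coordinate vector. The chi-square divergence between the two laws of $Y$ is $(e^{b^2}-1)/K\to0$. By Theorem 1, the risk is at least of order
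$$bn^{-1/2}2^{j(d-1/r)}\asymp(\log n/n)^{\beta_\infty/2}.$$

*One perturbation, NQD.* Let $P_F$ be the law of $X_i=F^{-1}((\pi_i-U_i)/n)$, where $\pi$ is a uniform permutation and the $U_i$ are independent uniform variables. This law has marginal $F$ and is NA [11]. So
$$c_F(x,y)=\operatorname{Cov}(1\{X_1>x\},1\{X_2>y\})\le0.$$
The count $n\bar F_n(x)$ is a constant plus one Bernoulli variable. Hence
$$n\{F(x\wedge y)-F(x)F(y)\}+n(n-1)c_F(x,y)\le1/4.$$
If $F$ is uniformly close to $F_0$ and $n$ is large, it follows that $c_F\le-c_1/n$ on $I_{1/4}^2$, for some $c_1>0$.

Let $P^*$ be the uniform mixture of the $2K$ laws $P_F$ with $\bar F=\bar F_0\pm ag_k$. Its marginal is $F_0$. Its indicator covariance is the average of the $c_F$ plus $a^2K^{-1}\sum_kg_k(x)g_k(y)$. Thus, for a small constant $c_2$,
$$P^*\text{ is NQD whenever }a2^j\le c_2\text{ and }a^2/K\le c_2/n. \tag{3.15}$$
The first condition ensures that $\bar F_0\pm ag_k$ are survival functions.

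Take $2^j\asymp n^{1/(2s'+1)}$, and let $a$ be a small multiple of $2^{-js'}$. By the triangle inequality, the risk under $P^*$ plus the average risk under its components is at least $a\|g_1^{(d)}\|_r\asymp n^{-\beta_2/2}$. $\blacksquare$

**Corollary 1:** Let $s'=s-1/p>1$. Over $\mathcal B$ and NQD samples, the minimax uniform risk for $\bar F$ has order $n^{-s'/(1+2s')}$. The wavelet estimator (2.4) attains it with $2^j\asymp n^{1/(1+2s')}$. The maximal uniform risk of $\bar F_n$ has the larger order $n^{-1/3}$, even with the marginal fixed at $F_0$.

**Proof:** The minimax order is Theorem 4(i) with $d=0$ and $r=\infty$. For the wavelet estimator, use (2.1) and
$$\|P_j\bar F_n-\bar F\|_\infty\le C2^{j/2}\|\bar F_n-\bar F\|_2+C2^{-js'}.$$
For $\bar F_n$, a grid of $K$ quantiles, monotonicity and (2.1) bound the risk by $\sqrt{K/n}+1/K$. This is $O(n^{-1/3})$ for $K\asymp n^{1/3}$. Conversely, (3.15) allows $2^j\asymp n^{1/3}$ and $a\asymp n^{-1/3}$. Under $P^*$ we then have $\|\bar F_n-\bar F_0\|_\infty\ge a\|g_1\|_\infty-1/n$. $\blacksquare$

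**Remark 1:** The rates in Theorem 4(ii) are unchanged if the sample must come from a strictly stationary NA sequence. It suffices to replace Theorem 1 by the following construction, which loses a constant factor.

Put $\kappa(l)=(2-|l|/n)_+$. For each $k$, let $(W_{ki})_{i\in\mathbb Z}$ be a centered stationary Gaussian sequence with covariance $\kappa$. Let $(\xi_i)$ be centered, stationary and Gaussian, with variance 1 and covariance $-\kappa(l)/(4n)$ at lags $l\ne0$. It exists because $\sum_{l\ne0}\kappa(l)\le4n$. Take all these sequences independent, and set
$$Z^\pm_{ki}=\xi_i\pm\frac{\theta_k+W_{ki}}{2\sqrt n}.$$

If the constant $c$ in $g_k$ is small, there is a Lipschitz function $\chi\ge\sum_k|g_k|$, supported in $I_{1/8}$, with $|\chi'|\le f_0/2$. Let $g_k^\pm$ be the positive and negative parts of $g_k$. Given the Gaussian variables, draw the $X_i$ independently with survival functions
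$$\bar F_0+\chi\tanh\xi_i+\sum_k\sum_\pm g_k^\pm\,[\tanh Z^\pm_{ki}-\tanh\xi_i]_{T/\sqrt n}.$$
For large $n$ these are survival functions, and they are nondecreasing in the vector $(\xi_i,(Z^\pm_{ki})_k)$. All covariances between two such vectors with different $i$ are nonpositive. By (2.5), the sequence is NA.

Its marginal is $\bar F_0+\sum_k\tau(\theta_k)g_k$, where $\tau(\theta_k)=E[\tanh Z^+_{ki}-\tanh\xi_i]_{T/\sqrt n}$. The function $\tau$ is odd, and differentiation gives $\tau'\asymp n^{-1/2}$ on $[-T,T]$.

Finally, $\kappa(l)=1+(1-|l|/n)$ for $|l|<n$. For $1\le i\le n$ we can therefore write $W_{ki}=W_k+W'_{ki}$, with $W_k$ standard normal and independent of $W'$. The sample is then a randomized function of $Y=\theta+W$, and both NA lower bounds follow as before.

## CONCLUSION AND SUGGESTIONS

Negative association alone does not preserve the rates of density estimation known for independent data, even for stationary sequences. Theorems 2 and 3 give the exact minimax constants on two smoothness classes. On the local Sobolev ball, negative association is asymptotically no better than pairwise negative quadrant dependence. Under the pairwise condition, for $s'>1$, the estimator, resolution level and uniform rate of [3] are optimal in order, and smoothing improves on the empirical survival function by a power of $n$.

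Several questions remain. The exact constants and the NQD lower bounds use exchangeable samples, and we have not proved them for stationary infinite sequences. The boundary cases of Theorem 4 are not treated in general. Our estimators use the parameters of the class, so adaptation is open, as is the extension to censored observations.
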